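# ReSnare: Optimally Stable Repair Layers for Input-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair layer moves the prediction of a neural network into a feasible set that depends on the input. We ask how far the repaired output can move when the input moves by $t$. Projection, and every layer that minimizes a fixed objective over the feasible set, can move by order $\sqrt t$ even under Slater's condition. We show that the SnareNet layer of Chu, Boukas and Udell is much more stable. Whenever it converges to a regular point of convex or non-convex constraints, its modulus of continuity is $O(t\sqrt{\log(1/t)})$, and this order is attained for every damping parameter.

We then remove the logarithm by moving SnareNet's adaptive relaxation from training into the layer itself. For linear constraints with varying bounds, the resulting layer, ReSnare, reaches accuracy $\tau$ in $O(\log(1/\tau))$ repair passes, with a Lipschitz constant arbitrarily close to the Hoffman constant. This constant is optimal. A self-consistent version remains Lipschitz when the matrix varies and, locally, for non-convex constraints. Both layers give unique closed-loop trajectories in control problems where projection does not.

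## 1 Introduction

Networks used for dispatch, planning and control often have to respect constraints that change from one input to the next. A common design ends the network with a repair layer, which corrects infeasible predictions and leaves feasible ones alone. SnareNet [1] does this with damped Newton steps. It allows more constraints than output variables, and it is trained with a slack that shrinks to zero. Its analysis explains how quickly one instance becomes feasible, but does not compare the outputs on two nearby instances. That comparison matters for two reasons.

First, a repaired control policy appears on the right-hand side of a differential equation. If the policy is only Hölder continuous, the initial state may fail to determine the trajectory.

Second, bounds such as loads and clearances are measured with error. They enter the repair layer directly, so a small Lipschitz constant for the network does not control their effect.

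One might expect SnareNet to be less stable than projection, since its output depends on the whole path of an iteration. In this paper we show that in the worst case the opposite holds, and that relaxation closes the remaining gap. Our contributions are:

- **The sharp modulus of SnareNet.** It is $t\sqrt{\log(1/t)}$ (Theorem 3.2), whereas layers that minimize a fixed objective cannot improve on $\sqrt t$ (Proposition 2.1).
- **An explicit layer with the optimal constant.** For linear constraints, ReSnare is a finite feed-forward computation whose sensitivity to the bounds approaches the Hoffman constant. It needs no rank condition or interior point, and the number of passes is independent of dimension and conditioning (Theorem 4.1).
- **Varying matrices and non-convex constraints.** With a self-consistent slack schedule, the layer is locally Lipschitz in the whole input, uniformly in the number of steps (Theorem 4.3).

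**Organization.** Section 2 states the problem and reviews earlier work. Section 3 develops an energy inequality and determines the modulus of SnareNet. Section 4 presents ReSnare, Section 5 applies the results to control, and Section 6 concludes. Proofs not given in the text are in Appendix A.

## 2 Stability of Repair Layers

For an input $x\in\mathbb R^d$, let $\mathcal C_x=\{y\in\mathbb R^n: g_x(y)\le0\}$, where $g_x(y)\in\mathbb R^m$. We assume that $g_x(y)$ and its Jacobian $J=J_x(y)$ in $y$ are locally Lipschitz in $(x,y)$. A two-sided bound or an equality is entered as two rows, and all layers below are run on this one-sided description.

At a feasible point, let $\mathcal V$ be the closed cone of vectors $v\ge0$ that are supported on active rows and do not use both rows of any equality. The point is *regular* if $J^\top v\ne0$ for every nonzero $v\in\mathcal V$. This is the Mangasarian–Fromovitz condition. It allows the active gradients to be linearly dependent.

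Fix $\lambda>0$. Given a prediction $y^0=\hat y$ and slacks $\varepsilon^k\in\mathbb R^m_+$, a *pass* of length $K$ computes

$$
r^k=(g_x(y^k)-\varepsilon^k)_+,\qquad y^{k+1}=y^k-H^{-1}J^\top r^k,\qquad 0\le k<K, \tag{1}
$$

where $J=J_x(y^k)$ and $H=J^\top J+\lambda I$. With zero slack this is the SnareNet update; HardNet++ [2] uses a damped update of the same kind. We denote the zero-slack output by $\mathcal S_K(x,\hat y)$ and its limit by $\mathcal S(x,\hat y)$. The length $K$ is fixed in advance, because a stopping test would introduce jumps.

Norms are Euclidean unless marked, and $\|y\|_H^2=y^\top Hy$. For a fixed matrix $A\neq0$, write $\mathcal C_b=\{y:Ay\le b\}$. The *Hoffman constant* $\kappa$ is the least number such that

$$
\operatorname{dist}_H(y,\mathcal C_b)\le\kappa\,\|(Ay-b)_+\|\quad\text{for all } y \text{ and all } b \text{ with }\mathcal C_b\ne\emptyset. \tag{2}
$$

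It is finite [3]. If $H\succeq A^\top A$, then $\|(Ay-b)_+\|\le\operatorname{dist}_H(y,\mathcal C_b)$, so $\kappa\ge1$.

### 2.1 Optimization-Based Layers

The standard repair is Euclidean projection, implemented for example by OptNet [4]. Robinson [5] showed that solutions of parametric quadratic programs need not be Lipschitz under Slater's condition. Mestres, Allibhoy and Cortés [6] study the consequences for control.

Projection can be sensitive even when $A$ is fixed. For each nonsingular $n\times n$ row submatrix $A_I$, it returns $A_I^{-1}b_I$ on an open set of data. Its Lipschitz constant is therefore at least $\chi(A)=\max_I\|A_I^{-1}\|$, which can be arbitrarily larger than the Euclidean Hoffman constant [7].

Changing the objective does not help. Fix the prediction $0\in\mathbb R^2$. Call a rule $\Phi(\mathcal C)\in\mathcal C$ on nonempty polyhedra *consistent* if $\Phi(\mathbb R^2)=0$ and

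$$
\Phi(\mathcal C)\in\mathcal C'\subset\mathcal C\quad\Longrightarrow\quad\Phi(\mathcal C')=\Phi(\mathcal C).
$$

This is Nash's independence of irrelevant alternatives [8]. It holds for any repair that returns the unique minimizer of an objective that does not depend on the constraints.

**Proposition 2.1 (Square-Root Barrier).** *Let $\Phi$ be consistent. For every integer $\ell\ge2$ there are a $2\times2$ matrix $A$, with unit rows at angle $\pi/\ell$, and vectors $b,b'$ such that*

$$
\|b-b'\|\le\pi/\ell^2,\qquad\|\Phi(\mathcal C_b)-\Phi(\mathcal C_{b'})\|\ge1/(2\ell).
$$

*If, for each bounded set, $\Phi$ is bounded on the half-planes whose boundaries meet that set, then $b,b'$ are bounded independently of $\ell$.*

### 2.2 Selection-Based and Iterative Layers

**Selections.** For convex sets, Lipschitz continuity can be recovered by giving up minimization over the feasible set. Constructions from the Steiner point lose a factor that grows with the dimension [9, Ch. 9]. Radial layers such as RAYEN [10] require an interior point. Agrawal, Lee and Panagou [11] obtain a Lipschitz controller by projecting onto a ball around a known Lipschitz feasible controller, which can alter predictions that were already feasible.

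**Limits of iterations.** Chen, He and Huang [12] prove differentiability of the limit map of alternating projections on fixed smooth manifolds. In our setting the constraints move and the active rows can lose rank.

**Key challenge.** We seek a layer that uses only steps of the form (1), keeps feasible predictions, and is no more sensitive than the feasible set itself.

## 3 An Energy Perspective From Linear Constraints

### 3.1 One Repair Step Creates No Energy

We regard a step as having two inputs, a point $y$ and a bound $\beta$. It also has two outputs: the new point, and the loosened bound $\beta+(Ay-\beta)_+=\max(\beta,Ay)$. This map is nonexpansive.

**Lemma 3.1 (Energy Inequality).** *Let $H\succ0$ and $H\succeq A^\top A$. If $\|s\|^2\le\langle s,Ae-w\rangle$, then*

$$
\|e-H^{-1}A^\top s\|_H^2+\|w+s\|^2\le\|e\|_H^2+\|w\|^2. \tag{3}
$$

*The hypothesis holds for $e=y-y'$, $w=\beta-\beta'$ and $s=(Ay-\beta)_+-(Ay'-\beta')_+$.*

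*Proof.* Since $AH^{-1}A^\top\preceq I$, the left side minus the right side is at most $2\|s\|^2-2\langle s,Ae-w\rangle$. The last claim follows from $(a_+-a'_+)^2\le(a_+-a'_+)(a-a')$ for real $a,a'$. ∎

SnareNet feeds the same $w=b-b'$ into every step and discards the second output. Summing (3) gives

$$
\|\mathcal S_K(b,\hat y)-\mathcal S_K(b',\hat y')\|_H^2\le\|\hat y-\hat y'\|_H^2+K\|b-b'\|^2. \tag{4}
$$

The same $\sqrt K$ growth is classical for the Landweber iteration [13, Ch. 6]. Only $K=O(\log(1/t))$ steps are needed to come within $t$ of the limit, which suggests the modulus $t\sqrt{\log(1/t)}$.

### 3.2 The Challenge of Nearly Parallel Constraints

The growth in (4) does occur. The following constraints are a symmetric form of [11, Example 2], which was inspired by [5].

**Example 1.** Let $x=(\delta,t)$ and $\hat y=(0,1)$, and impose

$$
\delta y_1+y_2\le t,\qquad-\delta y_1+y_2\le-t.
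$$

The point $(0,-2)$ is strictly feasible for $|t|\le1$. For $\delta>0$ and $|t|\le\delta^2$, the projection of $\hat y$ is the vertex $(t/\delta,0)$.

To follow SnareNet, take $\delta>0$ and $t\ge0$, and put

$$
a^k=t-\delta y_1^k,\qquad p=\frac{\lambda}{\lambda+2},\qquad q=\frac{\lambda}{\lambda+2\delta^2}.
$$

The residual is $r^k=(y_2^k-a^k,\;y_2^k+a^k)_+$, and

$$
a^{k+1}=a^k-\frac{\delta^2(r^k_2-r^k_1)}{\lambda+2\delta^2},\qquad y_2^{k+1}=y_2^k-\frac{r_1^k+r_2^k}{\lambda+2}.
$$

If $a^k\ge0$, then $0\le r_2^k-r_1^k\le2a^k$. Hence $a^k$ is nonnegative and nonincreasing. In particular, $y_1^k=0$ for all $k$ when $t=0$.

Now let $t=p^\ell$ for an integer $\ell\ge1$. By induction, $y_2^k=p^k\ge t\ge a^k=q^kt$ for $k\le\ell$. The limit therefore has first coordinate at least $t(1-q^\ell)/\delta$. Choose $\delta^2=\lambda/(2\ell)$, so that $q^\ell=(1+1/\ell)^{-\ell}\le1/2$. Since $\log(1/t)=\ell\log(1+2/\lambda)\le\delta^{-2}$, we obtain

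$$
\|\mathcal S((\delta,t),\hat y)-\mathcal S((\delta,0),\hat y)\|\ge\tfrac12\,t\sqrt{\log(1/t)}. \tag{5}
$$

These inputs tend to $0$ as $\ell\to\infty$.

The next theorem shows that nothing worse happens, even without convexity.

**Theorem 3.2 (Sharp Modulus of SnareNet).** *Let $\Omega$ be the set of pairs $(x,\hat y)$ from which SnareNet converges to a regular feasible point.*

*(a) The set $\Omega$ is open. Each of its points has a neighborhood and a constant $C$ such that, on that neighborhood,*

$$
\|\mathcal S(x,\hat y)-\mathcal S(x',\hat y')\|\le C\,t\sqrt{\log(1/t)},\qquad t=\|x-x'\|+\|\hat y-\hat y'\|\in(0,\tfrac12].
$$

*(b) If $g_x$ is affine and has a strictly feasible point, then $(x,\hat y)\in\Omega$ for every $\hat y$.*

*(c) For every $\lambda>0$, the order in (a) is attained by two affine constraints in the plane.*

## 4 ReSnare: Design and Analysis

### 4.1 Repair Layer: Relaxation From the Previous Pass

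Inequality (3) suggests reusing the output that SnareNet discards. ReSnare makes several passes from the same prediction, and the loosened bounds of one pass determine the slacks of the next. Fix $\theta>0$.

> **ReSnare.** Start with $\varepsilon^0=\dots=\varepsilon^{K}=0$. Repeat $N$ times:
>
> 1. Run the pass (1) from $\hat y$ and record $y^K$.
> 2. Replace $\varepsilon$ by the schedule $\tilde\varepsilon$ given by $\tilde\varepsilon^K=0$ and
>
> $$\tilde\varepsilon^k=\frac{\tilde\varepsilon^{k+1}+\theta(\varepsilon^k+r^k)}{1+\theta},\qquad k=K-1,\dots,0. \tag{6}$$
>
> Return the average $\mathcal R_{K,N}$ of the $N$ recorded points.

The new slack is a moving average, over current and later steps, of $\varepsilon^k+r^k=\max(\varepsilon^k,g_x(y^k))$. One pass gives SnareNet. A feasible prediction produces zero residuals and is returned unchanged.

The shrinking slack is borrowed from adaptive relaxation [1], where it follows a preset schedule across training epochs. Here it varies within one evaluation and is computed from the instance.

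### 4.2 Analysis Through the Lens of Dissipativity

The proofs add up energy inequalities for interconnected systems, as in the theory of dissipativity [14]. After the first pass, a perturbation of the bounds brings in new energy only through the terminal condition in (6), instead of once per step.

**Theorem 4.1 (Optimal Stability for Linear Constraints).** *Fix $A\ne0$ and consider the constraints $Ay\le b$. Use any fixed $H\succ0$ with $H\succeq A^\top A$ in (1). Let $K,N\ge1$.*

*(a) For every $\theta>0$ and all $b,b',\hat y,\hat y'$,*

$$
\|\mathcal R_{K,N}(b,\hat y)-\mathcal R_{K,N}(b',\hat y')\|_H^2\le\|\hat y-\hat y'\|_H^2+\Big(\frac1\theta+\frac KN\Big)\|b-b'\|^2.
$$

*(b) If $0<\theta<\kappa^{-2}$ and $\mathcal C_b\neq\emptyset$, then*

$$
\operatorname{dist}_H^2(\mathcal R_{K,N}(b,\hat y),\mathcal C_b)\le(1-\kappa^{-2}+\theta)^K\operatorname{dist}_H^2(\hat y,\mathcal C_b).
$$

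*(c) Consider any layer defined whenever $\mathcal C_b\ne\emptyset$. Suppose it keeps feasible predictions, multiplies the distance to $\mathcal C_b$ by at most $\tau<1$, and is $L$-Lipschitz in $b$, with outputs measured in $\|\cdot\|_H$. Then $L\ge(1-\tau)\kappa$.*

For $\zeta\in(0,1]$ and $\tau\in(0,1/2]$, choose

$$
\frac1\theta=\Big(1+\frac\zeta2\Big)\kappa^2,\qquad K=\Big\lceil\frac{6\kappa^2}{\zeta}\log\frac1\tau\Big\rceil,\qquad N=\Big\lceil\frac{2K}{\zeta\kappa^2}\Big\rceil=O\Big(\frac1{\zeta^{2}}\log\frac1\tau\Big).
$$

ReSnare then reduces the distance by the factor $\tau$ and has Lipschitz constant at most $\sqrt{1+\zeta}\,\kappa$ in $b$. This matches (c) as $\zeta,\tau\to0$. The choice $H=\|A\|^2I$ gives the corresponding statement in the Euclidean norm.

The improvement over the other two layers is unbounded. In Example 1, moving straight down shows that $\kappa\le\sqrt{2+\lambda}$ for all $\delta$. Fixing $\delta$ and letting $\ell\to\infty$ shows that both projection and $\mathcal S$ have Lipschitz constant at least $\sqrt{\lambda/2}\,/\delta$ in the same norms.

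To treat general inputs, we use fixed points of (6). Call a pass *self-consistent* if

$$
\varepsilon^{k+1}=\varepsilon^k-\theta r^k\quad(0\le k<K),\qquad\varepsilon^K=0. \tag{7}
$$

Each constraint is then tightened in proportion to its residual, and the slack runs out at the last step. We write $\mathcal R_{K,\infty}$ for the endpoint $y^K$. Taking $\theta=0$ in (7) recovers SnareNet.

**Proposition 4.2 (Convergence of the Passes).** *For affine constraints, the update (6) is a contraction with factor $(1+(\theta K)^{-2})^{-1/2}$ in the norm $(\sum_k\|\varepsilon^k\|^2)^{1/2}$. There is exactly one self-consistent pass, and $\mathcal R_{K,N}\to\mathcal R_{K,\infty}$ as $N\to\infty$.*

**Theorem 4.3 (Lipschitz Repair for Input-Dependent Constraints).** *Suppose that one of the following holds:*

*(i) $g_x(y)=A(x)y-b(x)$ has a strictly feasible point at $\bar x$, and $\bar y$ is arbitrary;*

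*(ii) $g$ is possibly non-convex, and $\bar y$ is a regular feasible point at $\bar x$.*

*Then there is $\theta_0>0$ such that, for each $\theta\in(0,\theta_0]$, the following hold on a neighborhood $V$ of $(\bar x,\bar y)$.*

- *For each $K$, the self-consistent pass exists and is unique.*
- *The maps $\mathcal R_{K,\infty}$ are Lipschitz in $(x,\hat y)$, with a constant independent of $K$.*
- *As $K\to\infty$, they converge uniformly and geometrically to a Lipschitz map $\mathcal R$ that has feasible values and keeps feasible predictions.*

*In case (i), $V$ can be chosen independently of $\theta$.*

### 4.3 Computational Remarks

For affine constraints, all passes share one factorization of $H$. A pass costs $K$ SnareNet steps plus $O(Km)$ operations for (6). For fixed $A$, the map $\mathcal R_{K,N}$ is a finite ReLU network, and Theorem 4.1(a) applies to that network exactly, with no fixed point left to solve.

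The Hoffman constant need not be known. Part (a) holds for every $\theta>0$, and part (b) holds with any upper bound in place of $\kappa$.

Theorem 4.3 is less explicit. It concerns the self-consistent pass, and we do not claim that its constants are optimal. In case (i), Proposition 4.2 computes that pass. In case (ii), we prove existence and uniqueness, but not that iterating (6) finds it.

## 5 Application to Neural Control Policies

Control barrier functions impose constraints $A(x)u\le b(x)$ on the control $u$ at state $x$. With several obstacles and two controls, as in [1], these rows are necessarily dependent. Let $\mathcal M(x)$ be the unrepaired policy.

**Corollary 5.1 (Well-Posed Closed Loop).** *Let $f,A,b,\mathcal M$ be locally Lipschitz, and suppose every state in an open set $O$ has a strictly feasible control. Then*

$$
\dot x=f\big(x,\mathcal S(x,\mathcal M(x))\big)
$$

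*has a unique maximal solution in $O$ from each initial state. On any open set with compact closure in $O$, replacing $\mathcal S$ by $\mathcal R$ with small enough $\theta>0$ gives a locally Lipschitz vector field.*

*Proof.* By Theorem 3.2, the vector field has local modulus $\omega(t)=Ct\sqrt{\log(1/t)}$. Peano's theorem gives existence. Osgood's criterion gives uniqueness whenever $\int_{0^+}dt/\omega(t)=\infty$ [15, Ch. III], as is the case here. The second claim follows from Theorem 4.3(i) and a finite cover. ∎

Projection fails under the same hypotheses. Take Example 1 with $\mathcal M(x)=(0,1)$ and dynamics $\dot x_1=1/2$, $\dot x_2=u_1$. Projection gives $u_1=x_2/x_1$ when $x_1>0$ and $|x_2|\le x_1^2$. Every parabola $x_2=cx_1^2$ with $|c|\le1$ is therefore a trajectory leaving the origin.

## 6 Conclusion

Under Slater's condition, three kinds of repair have different worst-case moduli. Layers that minimize a fixed objective cannot beat $\sqrt t$. SnareNet has modulus $t\sqrt{\log(1/t)}$, which already suffices for unique closed-loop trajectories. Relaxation inside the layer gives modulus $t$, with the optimal constant for a fixed matrix. We do not know whether the logarithmic number of passes is necessary, and we have not tested the effect of ReSnare on training.

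## Appendix A: Stability Analysis

Section A.1 proves two decay estimates and one comparison estimate. The remaining sections deduce the results of the paper. Sums over $k$ run from $0$ to $K-1$.

### A.1 Analytical Properties of a Pass

**Lemma A.1 (Decay for Affine Constraints).** *Consider a pass for a nonempty set $\mathcal C_b$, with $H\succ0$ and $H\succeq A^\top A$. For each $y^*\in\mathcal C_b$, the distance $\|y^k-y^*\|_H$ is nonincreasing.*

*Put $d_k=\operatorname{dist}_H(y^k,\mathcal C_b)$, and suppose $\mu d_k^2\le\|(Ay^k-b)_+\|^2$ for $k<K$, where $0<\mu\le1$. For $0<\gamma<\mu$, let $q=1-\gamma$ and*

$$
E=\sum_kq^{-k}\|\varepsilon^k\|^2,\qquad\tilde E=\sum_kq^{-k}\|\tilde\varepsilon^k\|^2,\qquad Z=\sum_kq^{-k}\|\varepsilon^k+r^k\|^2.
$$

*Then*

$$
q^{1-K}d_K^2+(1-\gamma/\mu)Z\le qd_0^2+E,\qquad(\theta+\gamma)\tilde E\le\theta Z. \tag{8}
$$

*Proof.* The first claim is Lemma 3.1 with $y'=y^*$ and $\beta=\beta'=b+\varepsilon^k$.

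Next apply that lemma with $y'$ the point of $\mathcal C_b$ nearest to $y^k$, and with $\beta=b+\varepsilon^k$ and $\beta'=b$. Writing $z^k=\varepsilon^k+r^k$, we get

$$
d_{k+1}^2+\|z^k\|^2\le d_k^2+\|\varepsilon^k\|^2.
$$

Since $z^k\ge(Ay^k-b)_+$, we have $d_k^2\le qd_k^2+(\gamma/\mu)\|z^k\|^2$. Substitute this on the right, multiply by $q^{-k}$ and sum. The distances telescope, giving the first inequality in (8).

Convexity of the squared norm and (6) give

$$
(1+\theta)\|\tilde\varepsilon^k\|^2\le\|\tilde\varepsilon^{k+1}\|^2+\theta\|z^k\|^2.
$$

Since $\tilde\varepsilon^K=0$, the weighted sum yields $(1+\theta)\tilde E\le q\tilde E+\theta Z$. This is the second inequality. ∎

**Lemma A.2 (Decay Near a Regular Point).** *Let $\bar y$ be a regular feasible point at $\bar x$. There are closed balls $X,U$ centered at $\bar x,\bar y$ and constants $\theta_0,\rho\in(0,1)$ and $C$ with the following properties. All feasible pairs in $X\times U$ are regular. For every small enough $\eta>0$, there is a ball $V\subset X\times U$ around $(\bar x,\bar y)$ such that every self-consistent pass from $V$ with $0\le\theta\le\theta_0$ satisfies*

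$$
y^k\in U,\qquad\|y^k-\bar y\|\le C\eta,\qquad\|r^k\|\le\eta\rho^k\qquad(0\le k\le K).
$$

*Here $r^K=g_x(y^K)_+$, and none of these sets or constants depends on $K$.*

*Proof.* Let $\mathcal V$ be the cone at $(\bar x,\bar y)$, and let $M=JH^{-1}J^\top$, so that $0\preceq M\preceq I$. By regularity and compactness, we can choose $X$, $U$ and $\mu\in(0,1]$ such that, on $X\times U$, the inactive rows stay negative and

$$
v^\top Mv\ge\mu\|v\|^2\qquad(v\in\mathcal V).
$$

In particular, feasible pairs there are regular. Because slacks are nonnegative, every residual computed there belongs to $\mathcal V$.

Suppose $y^k,y^{k+1}\in U$, and evaluate $M$ at $(x,y^k)$. Taylor's formula and (7) give the componentwise bound

$$
g_x(y^{k+1})-\varepsilon^{k+1}\le(I-M)r^k+\theta r^k+\xi,\qquad\|\xi\|\le C_1\|r^k\|^2.
$$

Take the inner product with $r^{k+1}\ge0$. The left side becomes $\|r^{k+1}\|^2$. Cauchy–Schwarz for the semidefinite form $I-M$ gives

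$$
\langle r^{k+1},(I-M)r^k\rangle\le(1-\mu)\|r^{k+1}\|\|r^k\|.
$$

Hence $\|r^{k+1}\|\le(1-\mu+\theta+C_1\|r^k\|)\|r^k\|$.

Set $\theta_0=\mu/3$, $\rho=1-\mu/3$ and $C=1+1/(2\sqrt\lambda(1-\rho))$. Take $\eta$ so small that $C_1\eta\le\mu/3$ and $C\eta$ is less than the radius of $U$. Choose $V$ so that $\|\hat y-\bar y\|\le\eta$ and $\|g_x(\hat y)_+\|\le\eta$ on $V$. Then $\|r^0\|\le\eta$. Since $\|H^{-1}J^\top\|\le1/(2\sqrt\lambda)$, the bounds on $r^0,\dots,r^k$ imply $\|y^{k+1}-\bar y\|\le C\eta$. Thus $y^{k+1}\in U$, the bound on $r^{k+1}$ follows, and induction completes the proof. ∎

**Lemma A.3 (Comparison of Two Passes).** *Fix compact convex sets $X,U$ and numbers $\rho\in(0,1)$ and $\bar\eta>0$. Let $\iota=0$ if $g$ is affine in $y$, and $\iota=1$ otherwise. There are $C,\eta_0>0$, independent of $K\ge1$ and $\theta\in[0,1]$, with the following property.*

*Consider two passes with inputs $x,x'\in X$ and iterates in $U$. Suppose that both obey the recursion in (7), with arbitrary nonnegative terminal slacks. Suppose also that $\|r^k\|,\|r'^k\|\le\eta\rho^k$ for $k<K$, where $\eta\le\bar\eta$ and $\iota\eta\le\eta_0$. Put*

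$$
e^k=y^k-y'^k,\qquad s^k=r^k-r'^k,\qquad G^2=\sum_k\|s^k\|^2,
$$

$$
t=\|x-x'\|+\|e^0\|+\|\varepsilon^K-\varepsilon'^K\|.
$$

*Let $\Gamma=1/\theta$ if $\theta>0$, and $\Gamma=K$ if $\theta=0$. Then*

$$
\|e^K\|+G\le C\sqrt\Gamma\,\big(t+\iota\|e^K\|^2\big). \tag{9}
$$

*Proof.* Constants denoted by $C$ depend only on $g,\lambda,X,U,\rho,\bar\eta$. Write $Q=\|e^K\|+G$.

**Freezing the matrix.** Set $A=J_x(y^K)$ and $H=A^\top A+\lambda I$, and define

$$
c^k=Ae^k-g_x(y^k)+g_{x'}(y'^k),\qquad u^k=e^{k+1}-e^k+H^{-1}A^\top s^k.
$$

Taylor's formula gives $\|c^K\|\le C(t+\iota\|e^K\|^2)$. Summing the remaining steps gives $\|y^k-y^K\|,\|y'^k-y'^K\|\le C\eta\rho^k$.

Let $\bar J$ be the average of $J_x$ on the segment $[y^K,y^k]$, and let $\bar J'$ be the average of $J_{x'}$ on $[y'^K,y'^k]$. Let $P_x(y)=(J^\top J+\lambda I)^{-1}J^\top$, which is Lipschitz on $X\times U$. Then

$$
\begin{aligned}
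c^k-c^K&=(A-\bar J)(e^k-e^K)+(\bar J'-\bar J)(y'^k-y'^K),\\
u^k&=\big(P_x(y^K)-P_x(y^k)\big)s^k+\big(P_{x'}(y'^k)-P_x(y^k)\big)r'^k.
\end{aligned}
$$

When $\iota=0$, neither $J$ nor $P$ depends on $y$. In both cases, therefore,

$$
\begin{aligned}
\|c^k-c^K\|&\le C\eta\rho^k\big(t+\iota\|e^k\|+\iota\|e^K\|\big),\\
\|u^k\|&\le C\eta\rho^k\big(t+\iota\|e^k\|+\iota\|s^k\|\big).
\end{aligned}
$$

The second bound implies $\|e^{k+1}\|\le(1+C\rho^k)\|e^k\|+C\|s^k\|+C\rho^kt$. The product $\prod_{k\ge0}(1+C\rho^k)$ is finite, so Cauchy–Schwarz gives $\|e^k\|\le C(t+\sqrt k\,G)$. Consequently,

$$
\|c^k-c^K\|+\|u^k\|\le C\eta\rho^k\sqrt{k+1}\,(t+\iota Q). \tag{10}
$$

**Summing the energy.** Let $w^k=c^K+\varepsilon^k-\varepsilon'^k$. The arguments of the positive parts defining $r^k$ and $r'^k$ differ by $Ae^k-(w^k+c^k-c^K)$. Lemma 3.1 therefore gives

$$
\|e^{k+1}-u^k\|_H^2\le\|e^k\|_H^2-\|s^k\|^2-2\langle s^k,w^k+c^k-c^K\rangle.
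$$

The left side is at least $\|e^{k+1}\|_H^2-2\|e^{k+1}\|_H\|u^k\|_H$. Also, $\|s^k\|+\|e^{k+1}\|\le C\sqrt{k+1}\,(t+Q)$. Summing, and using (10) together with $\sum_{k\ge0}(k+1)\rho^k<\infty$, we obtain

$$
\|e^K\|_H^2+G^2\le Ct^2-2\sum_k\langle s^k,w^k\rangle+C\eta(t+Q)(t+\iota Q). \tag{11}
$$

**Using the slack.** We have $w^{k+1}=w^k-\theta s^k$. If $\theta>0$, then

$$
-2\sum_k\langle s^k,w^k\rangle\le\frac1\theta\sum_k\big(\|w^{k+1}\|^2-\|w^k\|^2\big)\le\frac{\|w^K\|^2}{\theta}.
$$

If $\theta=0$, then $w^k=w^K$, and the left side is at most $G^2/2+2K\|w^K\|^2$. In either case, (11) yields

$$
Q^2\le C\big(t^2+tQ+\Gamma\|w^K\|^2+\iota\eta Q^2\big).
$$

Choose $\eta_0=1/(2C)$ for this value of $C$. Absorb the last term, and absorb $tQ$ by Young's inequality. This gives $Q\le C(t+\sqrt\Gamma\|w^K\|)$. Since $\Gamma\ge1$ and $\|w^K\|\le C(t+\iota\|e^K\|^2)$, inequality (9) follows. ∎

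### A.2 Proof of Theorem 4.1

**(a)** Run ReSnare on both data sets. In a given pass, define $e^k,s^k$ as in Lemma A.3, and put

$$
w^k=b-b'+\varepsilon^k-\varepsilon'^k,\qquad W=\sum_k\|w^k\|^2.
$$

Let $\tilde w^k,\tilde W$ be the same quantities for the updated schedules. Summing (3) gives

$$
\|e^K\|_H^2+\sum_k\|w^k+s^k\|^2\le\|e^0\|_H^2+W. \tag{12}
$$

By (6),

$$
(1+\theta)\tilde w^k=\tilde w^{k+1}+\theta(w^k+s^k),\qquad\tilde w^K=b-b'. \tag{13}
$$

Convexity gives $(1+\theta)\|\tilde w^k\|^2\le\|\tilde w^{k+1}\|^2+\theta\|w^k+s^k\|^2$. After summation,

$$
\tilde W\le\theta^{-1}\|b-b'\|^2+\sum_k\|w^k+s^k\|^2.
$$

Combining this with (12), we get

$$
\|e^K\|_H^2+\tilde W-W\le\|\hat y-\hat y'\|_H^2+\theta^{-1}\|b-b'\|^2.
$$

In the first pass, $W=K\|b-b'\|^2$. Sum over the $N$ passes, divide by $N$, and use convexity of $\|\cdot\|_H^2$.

**(b)** Apply Lemma A.1 with $\mu=\kappa^{-2}$ and $\gamma=\mu-\theta$. Then $1-\gamma/\mu=\theta/(\theta+\gamma)$, so (8) gives

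$$
q^{1-K}d_K^2+\tilde E-E\le qd_0^2.
$$

In the first pass, $E=0$. Hence the average of $d_K^2$ over the passes is at most $q^Kd_0^2$. The squared distance to $\mathcal C_b$ is convex, which proves (b).

**(c)** Let $\Psi$ be such a layer. Given $\hat y$ and $b$ with $\mathcal C_b\ne\emptyset$, put $b'=\max(b,A\hat y)$. Then $\Psi(b',\hat y)=\hat y$, and so

$$
(1-\tau)\operatorname{dist}_H(\hat y,\mathcal C_b)\le\|\Psi(b,\hat y)-\hat y\|_H\le L\|b-b'\|=L\|(A\hat y-b)_+\|.
$$

Minimality of $\kappa$ in (2) gives $L\ge(1-\tau)\kappa$. ∎

### A.3 Proof of Proposition 4.2

Compare two nonnegative schedules on the same data. Then (12) and (13) hold with $e^0=0$ and $\tilde w^K=0$. Put $v^k=(\tilde w^k-\tilde w^{k+1})/\theta$, so that $w^k+s^k=\tilde w^k+v^k$. We have

$$
\sum_k\langle\tilde w^k,v^k\rangle\ge\frac1{2\theta}\sum_k\big(\|\tilde w^k\|^2-\|\tilde w^{k+1}\|^2\big)\ge0.
$$

Moreover, $\tilde w^k=\theta\sum_{i=k}^{K-1}v^i$ implies $\tilde W\le\theta^2K^2\sum_k\|v^k\|^2$. Thus (12) gives

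$$
W\ge\tilde W+\sum_k\|v^k\|^2\ge\big(1+(\theta K)^{-2}\big)\tilde W.
$$

By Banach's theorem, the schedules converge to a unique fixed point, and the fixed points of (6) are exactly the solutions of (7). Inequality (12) also gives $\|e^K\|_H^2\le W$. The recorded outputs therefore converge to $\mathcal R_{K,\infty}$, and so do their averages. ∎

### A.4 Proof of Theorem 3.2

**(a)** Let $(\bar x,\hat y_0)\in\Omega$ have limit $\bar y$. Take $X,U,\rho$ from Lemma A.2, then $\eta_0$ from Lemma A.3 with $\bar\eta=1$. Let $V$ be the ball given by Lemma A.2 for a small $\eta\le\min(1,\eta_0)$. Use $\theta=0$. From every point of $V$, SnareNet converges to a regular feasible point, and $\|\mathcal S-\mathcal S_K\|\le C\rho^K$.

For fixed $K$, the map $\mathcal S_K$ is continuous. For two sufficiently close points of $V$, the quadratic term in (9) can therefore be absorbed, giving $\|e^K\|\le2C\sqrt K\,t$. Subdividing segments extends this bound to all pairs in the convex set $V$. Hence, on $V$,

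$$
\|\mathcal S(x,\hat y)-\mathcal S(x',\hat y')\|\le C\big(\sqrt K\,t+\rho^K\big)\qquad\text{for all }K\ge1. \tag{14}
$$

For some fixed $k_0$, the locally Lipschitz map $(x,\hat y)\mapsto(x,\mathcal S_{k_0}(x,\hat y))$ sends a neighborhood of $(\bar x,\hat y_0)$ into $V$. Thus $\Omega$ is open, and (14) holds near $(\bar x,\hat y_0)$ with a larger $C$. Taking $K=\lceil\log t/\log\rho\rceil$ proves (a).

**(b)** The case $A=0$ is trivial. Otherwise, Theorem 4.1(b) with $N=1$ shows that $d_k$ decays geometrically. Since $\|y^{k+1}-y^k\|_H\le\|r^k\|\le d_k$, the iterates converge to a feasible point $y^*$. Let $y_s$ be strictly feasible. For nonzero $v\ge0$ supported on the rows active at $y^*$,

$$
\langle A^\top v,y^*-y_s\rangle=\langle v,b-Ay_s\rangle>0.
$$

Hence $y^*$ is regular.

**(c)** This is (5), together with part (b) at $x=0$. ∎

### A.5 Proof of Theorem 4.3

**Case (i).** Existence and uniqueness follow from Proposition 4.2. Choose a ball $V$ around $(\bar x,\bar y)$, a point $y_s$, and numbers $D\ge\sigma>0$ such that, for all $(x,\hat y)\in V$,

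$$
g_x(y_s)\le-\sigma\mathbf 1,\qquad\|\hat y-y_s\|_H\le D,
$$

where $H=A(x)^\top A(x)+\lambda I$. By Lemma A.1, all iterates satisfy $\|y^k-y_s\|_H\le D$. In particular, they lie in a fixed Euclidean ball.

If $\nu=\|g_x(y^k)_+\|$, the point $y^k+\frac{\nu}{\nu+\sigma}(y_s-y^k)$ is feasible. Thus $d_k\le D\nu/\sigma$, and (8) holds with $\mu=\sigma^2/D^2$. Take $\theta_0=\mu/2$ and $\gamma=\mu/4$. For a self-consistent pass, $E=\tilde E\le\frac23Z$, so

$$
q^{1-K}d_K^2+\tfrac1{12}Z\le qD^2.
$$

With $\rho=\sqrt q$, this gives $\|r^k\|\le\sqrt{12}\,D\rho^k$ for $k<K$, and $d_K\le D\rho^K$. Lemma A.3 with $\iota=0$ now yields

$$
\|e^K\|+G\le C\theta^{-1/2}\,t. \tag{15}
$$

**Case (ii).** Fix $K$, $x$ and $\hat y$. The map

$$
(\varepsilon^k)_{k<K}\longmapsto\Big(\theta\sum_{i=k}^{K-1}r^i\Big)_{k<K}
$$

is a continuous self-map of the nonnegative orthant. Its range is bounded, because $0\le r^k\le g_x(y^k)_+$ bounds the iterates inductively, independently of the schedule. Brouwer's theorem gives a self-consistent pass.

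Take $X,U,\rho,\theta_0$ from Lemma A.2, and apply Lemma A.3 with $\bar\eta=1$. For passes starting in the ball $V$ of Lemma A.2, we have $\|e^K\|\le C\eta$. Given $\theta\in(0,\theta_0]$, choose $\eta\le\min(1,\eta_0)$ so small that the quadratic term in (9) is at most $\|e^K\|/2$. Then (15) holds on $V$. Taking $t=0$ gives $G=0$, so the pass is unique.

**The limit.** In both cases, (15) is the required Lipschitz bound. Compare the self-consistent pass of length $K$ with the first $K$ steps of the one of length $K+1$, on the same data. Both satisfy the decay bounds above, and their slacks at step $K$ differ by $\theta r^K=O(\rho^K)$. Hence (15) applies with $t=O(\rho^K)$. The additional step also has length $O(\rho^K)$, so

$$
\|\mathcal R_{K+1,\infty}-\mathcal R_{K,\infty}\|\le C\rho^K\quad\text{on }V.
$$

The limit $\mathcal R$ inherits the Lipschitz bound. It is feasible because the final violations tend to zero. For a feasible prediction, the constant pass with zero slack is self-consistent, so that prediction is kept. ∎

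### A.6 Proof of Proposition 2.1

Let $a_j=(\cos(j\pi/\ell),\sin(j\pi/\ell))$ and $h_j(p)=\{y:\langle a_j,y-p\rangle\le0\}$. Define

$$
p_0=\Phi(\{y:y_1\le-1\}),\qquad p_{j+1}=\Phi(h_{j+1}(p_j))\quad(0\le j<\ell).
$$

The half-plane $h_j(p_j)$ contains $p_j$ and lies inside the half-plane used to define $p_j$. By consistency, $\Phi(h_j(p_j))=p_j$.

If the first coordinate of $p_\ell$ were negative, then $h_\ell(p_\ell)$ would contain $0$. Consistency would force $p_\ell=0$, a contradiction. Hence $\|p_\ell-p_0\|\ge1$, and there is a first index $j$ with $s:=\|p_{j+1}-p_j\|\ge1/\ell$.

For $\beta\ge0$, put

$$
\mathcal D_\beta=\{y:\langle a_j,y-p_j\rangle\le\beta\}\cap h_{j+1}(p_j).
$$

Since $p_j\in\mathcal D_0\subset h_j(p_j)$, we have $\Phi(\mathcal D_0)=p_j$. Since $p_{j+1}\in h_{j+1}(p_j)$,

$$
\langle a_j,p_{j+1}-p_j\rangle\le\langle a_j-a_{j+1},p_{j+1}-p_j\rangle\le\pi s/\ell.
$$

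Thus $p_{j+1}\in\mathcal D_{\pi s/\ell}\subset h_{j+1}(p_j)$, and $\Phi(\mathcal D_{\pi s/\ell})=p_{j+1}$.

Divide $[0,\pi s/\ell]$ into $\lceil s\ell\rceil\le2s\ell$ equal intervals. Each has length at most $\pi/\ell^2$, and across one of them $\Phi(\mathcal D_\beta)$ moves by at least $1/(2\ell)$. Its endpoints give $b$ and $b'$.

Finally, $\|p_j-p_0\|<1$ by the choice of $j$. Under the boundedness hypothesis, $p_{j+1}$ and $s$ are bounded independently of $\ell$, and therefore so are $b$ and $b'$. ∎
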